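\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wE}{\widetilde E}
\newcommand{\ep}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[2]{\par\medskip\noindent\hskip2em\llap{#1\enspace}{\it #2}\enspace\ignorespaces}
\newcommand{\eop}{\hfill$\blacksquare$\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\bf Intermediate spaces, Gaussian probabilities and best approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Baldi: a centered Gaussian probability on a separable Banach space is carried by a compactly embedded separable Banach space, in which the RKHS is in turn compactly embedded. The new norm is a weighted supremum of distances to finite dimensional subspaces. The tools are the Borel--Cantelli lemma and the Hahn--Banach theorem, and Gaussianity is used only in dimension one.
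\end{abstract}
\bigskip

\noindent{\it AMS 2020 subject classification:} 60B11, 60G15, 41A65
\smallskip

\noindent{\it Key words and phrases:} Gaussian probabilities, compact embeddings, approximation spaces.

\section{Introduction}

For $0<\alpha<\frac12$, almost every Brownian path on $[0,1]$ belongs to the separable Banach space $\cC^0_\alpha$ of the paths that start at $0$ and have modulus of continuity $o(\delta^\alpha)$. This space lies between the Reproducing Kernel Hilbert Space (RKHS) of Wiener measure and the space of continuous paths, and both inclusions are compact. It can also be described without any mention of increments: it consists of the paths whose uniform distance from the polygonal paths of mesh $2^{-j}$ is $o(2^{-j\alpha})$.

A condition of this kind makes sense in every Banach space. We use it to prove the following result of Baldi \cite[Theorem 1.1]{baldi}.

\begin{theorem}\label{main}
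Let $\mu$ be a centered Gaussian probability, with RKHS $\cH$, on a separable Banach space $E$. There is a separable Banach space $\wE$, which is a Borel vector subspace of $E$ containing $\cH$, such that
\begin{itemize}
\item[a)] $\mu(\wE)=1$;
\item[b)] both inclusions $E\hookleftarrow\wE\hookleftarrow\cH$ are compact.
\end{itemize}
\end{theorem}

As in \cite{baldi}, such a space is called \emph{intermediate}. We take
$$
\wE=\Bigl\{x\in E:\ \lim_{k\to\infty}2^k\dist(x,F_k)=0\Bigr\},
$$
where $F_k$ is a finite dimensional subspace so large that most of the mass of $\mu$ lies within $4^{-k}$ of it. The point is that the whole unit ball of $\cH$ then lies within $4^{-k}$ of $F_k$ as well.

We know of three earlier routes to Theorem \ref{main}. The proof in \cite{baldi}, which follows Gross \cite{gross62,gross67}, puts weights on blocks of the series expansion of a Gaussian vector. It uses the convergence of this series in $L^2$ and Gross's inequality for sections of symmetric convex sets. The shortest route, pointed out by Zheng and Selk \cite[\S2.3]{zs}, is to quote the theorem that every Borel probability on $E$ is carried by a compactly embedded separable Banach space. That theorem goes back to Ostrovsky \cite{ostrovsky} and Buldygin \cite{buldygin}. It is approached through an embedding in $\cC([0,1])$ (see \cite{os}), or through convex hulls of compact sets and the factorization theorem of \cite{dfjp} (see \cite[Theorem 3.6.5]{bogachev}). Both routes obtain the embedding of $\cH$ from two further theorems: the RKHS does not change when $\mu$ is moved to the smaller space, and the unit ball of an RKHS is compact \cite[3.2.2 and 3.2.4]{bogachev}. The third route is the construction of \cite[\S3]{zs}, which also covers Fr\'echet spaces. It uses these two theorems too, together with the zero--one law and the description of the support of $\mu$.

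The proof below needs none of these results, nor Fernique's theorem. We never have to regard $\mu$ as a Gaussian probability on $\wE$, and the compactness of the unit ball of $\cH$ is a conclusion rather than an input. Degenerate and finite dimensional measures need no separate treatment.

The ingredients are classical. The space $\wE$ is an approximation space (see Pietsch \cite{pietsch}); that such spaces, when built on finite dimensional subspaces, embed compactly is well known \cite{al,aa}. Concentration of a probability near finite dimensional subspaces is de Acosta's flat concentration \cite{acosta}. Geometric weights, played against faster decaying errors, appear in \cite{gross67} and \cite{baldi}. Lemma \ref{lem-gauss} is a variant of the one dimensional argument by which Gross's measurable seminorms are shown to be continuous (see \cite[Lemma 3.9.3]{bogachev}). Our contribution is to combine them so that the single estimate \eqref{eq-flat} gives the whole theorem.

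In \S\ref{sec-et} we recall the application that motivated \cite{baldi}. The proof is in \S\ref{sec-main}, which can be read on its own. Some variants and the Wiener case are in \S\ref{sec-rem}.

\section{Motivation: exponential tightness}\label{sec-et}

Write $\mu_\ep$ for the law of $\ep x$ under $\mu$. Large deviation estimates for $(\mu_\ep)_\ep$ call for compact sets $K_R\subset E$, $R>0$, with
\begin{equation}\label{eq-et}
\limsup_{\ep\to0}\ep^2\log\mu_\ep(K_R^c)\le-R .
\end{equation}
The argument of \cite[\S2]{baldi} produces them from our space as follows. Fernique's theorem \cite{fernique} states that if a Borel seminorm $q:E\to[0,\infty]$ is $\mu$-a.s.\ finite, then $C=\int \e^{\rho q^2}d\mu<\infty$ for some $\rho>0$. It applies to the norm $q=\|\cdot\|_i$ of $\wE$, defined in \eqref{eq-def} below. Let $K_R$ be the closure in $E$ of $\{x\in\wE:\rho\|x\|_i^2\le R\}$. This set is compact by Theorem \ref{main}, and Markov's inequality gives
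$$
\mu_\ep(K_R^c)\le\mu\bigl(\rho\|x\|_i^2>R/\ep^2\bigr)\le C\e^{-R/\ep^2},
$$
whence \eqref{eq-et}.

\section{Proof of the theorem}\label{sec-main}

All spaces are real. We write $\|\cdot\|$ for the norm of $E$ and $E'$ for its dual. Under $\mu$ each $\xi\in E'$ is a centered normal random variable; let $\sigma(\xi)\ge0$ be its standard deviation. By definition, $\cH$ consists of the vectors $h=\int xg(x)\,d\mu(x)$ with $g$ in the closure of $E'$ in $L^2(\mu)$, and $|h|_\cH=\|g\|_{L^2(\mu)}$. All we use about $\cH$ is the Cauchy--Schwarz inequality
\begin{equation}\label{eq-cs}
\xi(h)=\int\xi g\,d\mu\le\sigma(\xi)\,|h|_\cH,\qquad \xi\in E',\ h\in\cH .
\end{equation}
Two elementary lemmas are stated and proved at the end of the section.
\medskip

\noindent{\it Proof} of Theorem \ref{main}.

\step{a)}{The space.}
After multiplying the norm of $E$ by a positive constant we may assume that $\mu(\|x\|>1)\le\frac14$. Let $V_m$ be the span of the first $m$ terms of a dense sequence in $E$. For each $t>0$ the sets $\{x:\dist(x,V_m)>t\}$ decrease to the empty set as $m\to\infty$. So we can choose finite dimensional subspaces $\{0\}=F_0\subset F_1\subset\cdots$ such that the continuous seminorms $d_k(x)=\dist(x,F_k)$ satisfy
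\begin{equation}\label{eq-flat}
\mu\bigl(d_k>4^{-k}\bigr)\le4^{-k-1},\qquad k\ge0 .
\end{equation}
Put
\begin{equation}\label{eq-def}
\|x\|_i=\sup_{k\ge0}2^kd_k(x),\qquad
\wE=\Bigl\{x\in E:\ \lim_{k\to\infty}2^kd_k(x)=0\Bigr\}.
\end{equation}
Then $\wE$ is a Borel vector subspace of $E$ containing every $F_k$, and $\|\cdot\|_i\ge d_0=\|\cdot\|$ is a norm on it.

This norm is complete. Indeed, a Cauchy sequence $(x_p)_p$ of $\wE$ has a limit $x$ in $E$. If $\|x_r-x_p\|_i\le\ep$ for $r,p\ge p_0$, then $\|x-x_p\|_i\le\ep$ for $p\ge p_0$, by the continuity of each $d_k$. As $x_p\in\wE$, this implies $\limsup_k2^kd_k(x)\le\ep$. Since $\ep>0$ is arbitrary, $x\in\wE$ and $x_p\to x$ in $\wE$.

\step{b)}{Full measure.}
By \eqref{eq-flat} and the Borel--Cantelli lemma, almost every $x$ satisfies $d_k(x)\le4^{-k}$ for all large $k$. Hence $\mu(\wE)=1$.

\step{c)}{Separability, and compactness of $\wE\hookrightarrow E$.}
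For $x\in E$ let $\pi_n(x)$ be any point of $F_n$ nearest to $x$; one exists because $F_n$ is finite dimensional. For $k\ge n$ we have $d_k(x-\pi_n(x))=d_k(x)$, since $\pi_n(x)\in F_k$. For $k<n$ we have $d_k(x-\pi_n(x))\le\|x-\pi_n(x)\|=d_n(x)$. Therefore
\begin{equation}\label{eq-tail}
\|x-\pi_n(x)\|_i=\sup_{k\ge n}2^kd_k(x).
\end{equation}
For $x\in\wE$ the right side tends to $0$. So $\bigcup_nF_n$ is dense in $\wE$, and $\wE$ is separable. Moreover, on the unit ball of $\wE$ we have $\|x\|\le1$ and $\|x-\pi_n(x)\|=d_n(x)\le2^{-n}$. By Lemma \ref{lem-compact} this ball is relatively compact in $E$.

\step{d)}{Compactness of $\cH\hookrightarrow\wE$.}
Let $|h|_\cH\le1$. By \eqref{eq-flat} and Lemma \ref{lem-gauss}, $d_k(h)\le4^{-k}$ for every $k\ge0$. Thus $h\in\wE$ and $\|h\|_i\le1$, and \eqref{eq-tail} gives $\|h-\pi_n(h)\|_i\le2^{-n}$. By Lemma \ref{lem-compact} the unit ball of $\cH$ is relatively compact in $\wE$.
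\eop

\begin{lem}\label{lem-compact}
Let $B$ be a bounded subset of a Banach space. Suppose that for every $\ep>0$ there is a finite dimensional subspace $F$ such that each point of $B$ is within $\ep$ of a point of $F$. Then $B$ is relatively compact.
\end{lem}

\noindent{\it Proof.} These points of $F$ form a bounded set in a finite dimensional space, so finitely many balls of radius $\ep$ cover them. The concentric balls of radius $2\ep$ cover $B$. Thus $B$ is totally bounded.
\eop

\begin{lem}\label{lem-gauss}
Let $q$ be a continuous seminorm on $E$ and let $t>0$ satisfy $\mu(q>t)\le\frac14$. Then $q(h)\le t\,|h|_\cH$ for every $h\in\cH$.
\end{lem}

\noindent{\it Proof.} By the Hahn--Banach theorem there is a linear functional $\xi$ on $E$ with $\xi(h)=q(h)$ and $|\xi|\le q$; in particular $\xi\in E'$. If $\sigma(\xi)>t$, then $\xi/\sigma(\xi)$ is standard normal and
$$
\mu(q>t)\ge\mu\bigl(|\xi|>\sigma(\xi)\bigr)=0.317\ldots>\tfrac14 ,
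$$
contrary to the hypothesis. So $\sigma(\xi)\le t$, and \eqref{eq-cs} gives $q(h)=\xi(h)\le t\,|h|_\cH$.
\eop

\section{Remarks and complements}\label{sec-rem}

\begin{rem}\rm
Gaussianity was used only in step d). Steps a)--c) therefore also prove the theorem of Ostrovsky and Buldygin recalled in the introduction, for an arbitrary Borel probability on a separable Banach space.
\end{rem}

\begin{rem}\label{rem-scale}\rm
In \cite{baldi} infinitely many intermediate spaces are obtained, in infinite dimension, by iterating the theorem. Here it suffices to change the weight. For $1<\lambda<4$ define $\|\cdot\|_\lambda$ and $\wE_\lambda$ by \eqref{eq-def} with $\lambda^k$ in place of $2^k$. The same proof shows that $\wE_\lambda$ is intermediate: the bound $2^{-n}$ becomes $\lambda^{-n}$ in step c) and $(\lambda/4)^n$ in step d). If $1<\lambda<\lambda'<4$, the analogue of \eqref{eq-tail} gives
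$$
\|x-\pi_n(x)\|_\lambda\le(\lambda/\lambda')^n\|x\|_{\lambda'},\qquad n\ge0,
$$
so $\wE_{\lambda'}\hookrightarrow\wE_\lambda$ is compact by Lemma \ref{lem-compact}.

Suppose that $E$ is infinite dimensional. Enlarging $F_k$ for $k\ge1$ preserves \eqref{eq-flat}, so we may assume $\dim F_k\to\infty$. The spaces $\wE_\lambda$ are then infinite dimensional, and by the open mapping theorem a compact inclusion between two of them is not onto. We get a continuum of distinct intermediate spaces.
\end{rem}

\begin{rem}\rm
The route through \cite[Theorem 3.6.5]{bogachev} yields an intermediate space that is also reflexive. This too follows from \eqref{eq-flat}. Let $S$ be the space of sequences $y=(y_k)_{k\ge1}$ with $y_k\in F_k$ and
$$
\|y\|_S^2=\sum_{k\ge1}4^k\|y_k\|^2<\infty .
$$
As an $\ell^2$-sum of finite dimensional spaces, $S$ is a separable reflexive Banach space. Put $Ty=\sum_ky_k$. Since
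$$
2^nd_n(Ty)\le2^n\sum_{k>n}\|y_k\|\le\sup_{k>n}2^k\|y_k\| ,
$$
$T$ is a contraction from $S$ into $\wE$. Hence $G=T(S)$, with the norm of $S/\ker T$, is a separable reflexive Banach space compactly embedded in $E$. It contains every $F_n$. It is Borel in $E$, because the images of the closed balls of $S$ are weakly compact and hence closed.

Suppose that $d_k(x)\le4^{-k}$ for all $k\ge n$, and let $y_k=\pi_k(x)-\pi_{k-1}(x)$. Then $\|y_k\|\le5\cdot4^{-k}$ for $k>n$, so $x=Ty\in G$ and
$$
\|x-\pi_n(x)\|_G\le5\Bigl(\sum_{k>n}4^{-k}\Bigr)^{1/2}\le3\cdot2^{-n}.
$$
By step b) this applies to almost every $x$ for some $n$, so $\mu(G)=1$. By step d) it applies to the unit ball of $\cH$ for every $n\ge0$. That ball is thus bounded in $G$ (take $n=0$) and, by Lemma \ref{lem-compact}, relatively compact in $G$.
\end{rem}

\begin{rem}\rm
Let $\mu$ be Wiener measure on the space $E$ of real continuous paths on $[0,1]$ starting at $0$. We check that each $\cC^0_\alpha$, $0<\alpha<\frac12$, is one of the spaces of Remark \ref{rem-scale} for a suitable choice of the $F_k$. The corresponding fact for a block norm is in \cite[\S4]{baldi}.

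Let $I_j$ denote linear interpolation at the multiples of $2^{-j}$, and let $L_j=I_j(E)$. Choose $c$ with $4<c<2/\alpha$, and set $\lambda=2^{c\alpha}\in(1,4)$ and $F_k=L_{\lfloor ck\rfloor}$ for $k\ge1$. The path $x-I_jx$ consists of $2^j$ Brownian bridges of duration $2^{-j}$, so the reflection principle gives
$$
\mu\bigl(\|x-I_jx\|_\infty>t\bigr)\le2^{j+1}\exp(-2^{j+1}t^2).
$$
If $E$ is normed by $\|\cdot\|_\infty/a$, it follows that $\mu(d_k>4^{-k})\le2^{ck+1}\exp(-a^22^{(c-4)k})$ for $k\ge1$. So \eqref{eq-flat} holds for all $k\ge0$ once $a$ is large enough.

By Ciesielski's theorem \cite{ciesielski}, a path $x\in E$ belongs to $\cC^0_\alpha$ if and only if $\|I_{j+1}x-I_jx\|_\infty=o(2^{-j\alpha})$. Summing a geometric series, we see that this is equivalent to $\|x-I_jx\|_\infty=o(2^{-j\alpha})$. As $I_j$ is a projection of norm one,
$$
\dist(x,L_j)\le\|x-I_jx\|\le2\dist(x,L_j),
$$
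so the condition reads $\dist(x,L_j)=o(2^{-j\alpha})$. These distances decrease with $j$, so it is enough to test the condition along $j=\lfloor ck\rfloor$, where it becomes $\lambda^kd_k(x)\to0$. Hence $\wE_\lambda=\cC^0_\alpha$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{acosta} A. de Acosta, \emph{Existence and convergence of probability measures in Banach spaces}, Trans. Amer. Math. Soc. \textbf{152} (1970), 273--298.

\bibitem{aa} A. G. Aksoy and J. M. Almira, \emph{On approximation schemes and compactness}, arXiv:1311.2385.

\bibitem{al} J. M. Almira and U. Luther, \emph{Compactness and generalized approximation spaces}, Numer. Funct. Anal. Optim. \textbf{23} (2002), 1--38.

\bibitem{baldi} P. Baldi, \emph{Intermediate spaces, Gaussian probabilities and exponential tightness}, Ann. Mat. Pura Appl. (2021), arXiv:2103.10758.

\bibitem{bogachev} V. I. Bogachev, \emph{Gaussian measures}, Mathematical Surveys and Monographs, vol.~62, Amer. Math. Soc., Providence, RI, 1998.

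\bibitem{buldygin} V. V. Buldygin, \emph{The supports of probability measures in separable Banach spaces}, Theory Probab. Appl. \textbf{29} (1985), 546--549.

\bibitem{ciesielski} Z. Ciesielski, \emph{On the isomorphisms of the spaces $H_\alpha$ and $m$}, Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys. \textbf{8} (1960), 217--222.

\bibitem{dfjp} W. J. Davis, T. Figiel, W. B. Johnson and A. Pe\l czy\'nski, \emph{Factoring weakly compact operators}, J. Funct. Anal. \textbf{17} (1974), 311--327.

\bibitem{fernique} X. Fernique, \emph{Int\'egrabilit\'e des vecteurs gaussiens}, C. R. Acad. Sci. Paris S\'er. A \textbf{270} (1970), 1698--1699.

\bibitem{gross62} L. Gross, \emph{Measurable functions on Hilbert space}, Trans. Amer. Math. Soc. \textbf{105} (1962), 372--390.

\bibitem{gross67} L. Gross, \emph{Abstract Wiener spaces}, Proc. Fifth Berkeley Sympos. Math. Statist. and Probability, vol.~II, part~1, Univ. California Press, 1967, 31--42.

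\bibitem{ostrovsky} E. I. Ostrovsky, \emph{On the support of probabilistic measures in separable Banach spaces} (Russian), Dokl. Akad. Nauk SSSR \textbf{255} (1980), no.~6; see also arXiv:0808.3248.

\bibitem{os} E. Ostrovsky and L. Sirota, \emph{Each random variable in separable Banach space belongs to the domain of definition of some inverse to compact linear non-random operator}, arXiv:1410.3040.

\bibitem{pietsch} A. Pietsch, \emph{Approximation spaces}, J. Approx. Theory \textbf{32} (1981), 115--134.

\bibitem{zs} Y. Zheng and Z. Selk, \emph{Banach intermediate spaces for Gaussian Fr\'echet spaces}, arXiv:2107.09440.

\end{thebibliography}
\end{document}
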